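# Anchored Smoothing: Certified Robustness against Graph Injection Attacks beyond the Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph injection attack (GIA) adds $\rho$ nodes with at most $\tau$ edges each. Node-aware bi-smoothing and its successors certify predictions against GIAs by discarding most of the graph. We show that their per-node certificates meet a *degree barrier*: once $\rho$ reaches twice the degree of the query node, the certified label is the one that node would receive without any edges. We introduce *anchored smoothing*, which enlarges each random sample to the $(\tau+1)$-core of the input anchored at the sampled nodes. The scheme is model-agnostic, covers evasion and poisoning, and tolerates a stronger attacker. We prove that the anchored core is exactly what can be added to a sample without weakening its certificate. For predictions that use the query's edges, the certified radius rises from $O(1)$ to $\Omega(n)$ on a bounded-degree family. It becomes infinite at almost all nodes of a sparse random graph with large mean degree $\lambda$, for $\tau$ up to $(1-\varepsilon)\lambda$. We also give a counterexample to the original bi-smoothing condition and a smoothing for which that condition is exact.

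## 1. Introduction

Graph neural networks (GNNs) classify nodes in systems where new accounts are cheap to create. An attacker can therefore inject nodes and link them to genuine ones. Certified defenses aim to prove that no injection within a budget changes a prediction.

Lai, Zhu, Pan and Zhou [1] proposed the first such certificate for general node classification. Their *node-aware bi-smoothing* deletes edges with probability $p_e$, deletes nodes with probability $p_n$, and takes a majority vote. Their Theorem 1 states that the vote withstands $\rho$ injected nodes of degree at most $\tau$ if
$$\tilde p\,(\underline{p_A}-\overline{p_B}+1)-1>0,\qquad \tilde p=\big(p_n+(1-p_n)(p_e+p_n-p_ep_n)^\tau\big)^\rho. \tag{1}$$
Here $\underline{p_A}$ and $\overline{p_B}$ bound the top and runner-up class probabilities. Later work added a collective certificate [2] and the deterministic certificate AGNNCert [3].

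**Are the existing certificates sufficient?** We identify two limitations.

1. These methods choose what to keep without looking at the graph. To hide many injected neighbors of a node, they must also hide its few genuine neighbors (Proposition 2).
2. Condition (1) is not sound for bi-smoothing in general. It fails on a seven-node star (Proposition 1).

Deleting all nodes of degree at most $\tau$ does not yield a model-agnostic certificate either. By raising degrees, the attacker decides which clean nodes pass that filter.

**Our solutions.** We treat the sampled nodes as *anchors*. Starting from the whole input, we repeatedly delete non-anchors of degree at most $\tau$. If no injected node is an anchor, this removes the attack together with all its effects on the selection of clean nodes. The probability of hiding the attack is unchanged, while the classifier can see far more of the graph.

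**Practical implications.** Each sample takes linear time to compute. Whenever the receptive field of a GNN survives, the sample receives exactly the prediction of the undefended GNN.

Our contributions are as follows.

- We prove certificates for anchored smoothing against a larger perturbation set. They include a repaired form of (1), a smoothing for which (1) is exact, and a deterministic variant (Theorem 1).
- We show that nothing more can be added to the sample at the same certificate (Theorem 2). We also bound what any other subgraph sampler with the same overlap can retain (Theorem 3).
- We pass the degree barrier by an unbounded factor. On growth graphs, our radius is within a logarithmic factor of the limit for *all* defenses (Theorem 4). On sparse random graphs, our retention is asymptotically optimal (Theorem 5).

**Organization.** Sections 2 and 3 set up the problem, and Section 4 presents the scheme and its guarantees. Sections 5 and 6 treat implementation and comparisons. Sections 7–9 cover related work, limitations and conclusions. Appendix A completes the proofs.

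## 2. Background

### 2.1 Node Classification in Graphs

A graph $G=(V,E,X)$ is finite, simple and undirected, with node features $X$ and node identifiers from a countable set. We write $d(u)$ for the degree of $u$ and $G[W]$ for the subgraph induced by $W$. A query node $v\in V$ is fixed throughout.

### 2.2 Randomized Smoothing

Given a randomization $\psi$ and a base classifier $f$, the smoothed classifier [6] is
$$g_v(G)=\arg\max_y\ \mathbb P\big(f_v(\psi(G))=y\big).$$
Let $y_A=g_v(G)$. Let $\underline{p_A}$ be a lower bound on its probability $p_A$, and let $\overline{p_B}$ be an upper bound on the probability of every other class. Put $\gamma=\underline{p_A}-\overline{p_B}$. Primes denote probabilities on the attacked graph.

### 2.3 Anchored Cores

Fix an integer $\tau\ge1$. Given anchors $\mathcal A\subseteq V$, call a set $W\supseteq\mathcal A$ *$\mathcal A$-stable* if each node of $W\setminus\mathcal A$ has more than $\tau$ neighbors in $W$. Unions of stable sets are stable, so there is a largest one, $K_G(\mathcal A)$. This is the anchored $(\tau+1)$-core of Bhawalkar et al. [5]. It is monotone in $\mathcal A$.

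## 3. Problem Statement

### 3.1 Threat Model

The set $B_{\rho,\tau}(G)$ of [1] consists of the graphs obtained by adding at most $\rho$ nodes with arbitrary features and degree at most $\tau$. Every new edge touches a new node.

We certify the larger set $B^+_{\rho,\tau}(G)\supseteq B_{\rho,\tau}(G)$. Here at most $\rho$ nodes arrive one at a time, and each brings at most $\tau$ edges to nodes already present. An injected node can thus acquire a large degree from later ones.

### 3.2 Goal of Provable Defense

We want to verify that $g_v(G')=g_v(G)$ for all $G'\in B^+_{\rho,\tau}(G)$. The base classifier is an arbitrary, possibly randomized, function of the sample. It may train a model on that sample, so poisoning is included.

## 4. Certified Robustness against GIA

We first establish the two limitations, and then define our scheme and analyze it.

### 4.1 Preliminary: Node-aware Bi-smoothing

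Write $q=1-p_n$ and $s=1-p_e$. The proof of (1) in [1] treats the likelihood ratio as constant over the samples that contain no inserted edge. It is not constant, because deleting a clean node removes clean and inserted edges together.

**Proposition 1.** *Condition (1) does not imply robustness of bi-smoothing. It can overstate the radius by a factor arbitrarily close to $2$.*

*Proof.* Let $v$ be the center of a star with $D$ leaves and all features $0$. Let $f_v=y_A$ if $v$ has a neighbor and all its neighbors have feature $0$, and let $f_v=y_B$ otherwise. Take $\tau=1$ and attach $\rho$ nodes with feature $1$ to $v$. Then
$$p_A=q\big(1-(1-qs)^D\big),\qquad p'_A=p_A(1-qs)^\rho,$$
while (1) reads $2p_A(1-q^2s)^\rho>1$.

For $q=3/4$, $s=1/2$, $D=6$ and $\rho=1$, the left side of this inequality exceeds $1.01$. Yet $p'_A<0.45$, so the vote flips.

For $q>1/2$, let $D\to\infty$ and then $s\to0$. The true and claimed radii are asymptotic to $\ln(2q)/(qs)$ and $\ln(2q)/(q^2s)$. Now let $q\downarrow1/2$. ∎

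**Proposition 2 (degree barrier).** *Let $G^\circ$ be $G$ with all edges at $v$ removed, and let $\rho\ge2d(v)$. Suppose $v$ is certified at radius $\rho$ by (1), by [2, Corollary 1], or by either variant of AGNNCert [3]. Then the corresponding voting classifier has $g_v(G)=g_v(G^\circ)$.*

*Proof.* With shared randomness, the bi-smoothing samples of $G$ and $G^\circ$ differ with probability $\eta=q(1-(1-qs)^{d(v)})$. It suffices to show $\eta<\gamma/2$. Condition (1) gives
$$\sqrt{\tilde p}>(1+\gamma)^{-1/2}\ge1-\gamma/2. \tag{2}$$
By convexity, $1-\eta\ge(p_n+q(1-qs))^{d(v)}\ge\sqrt{\tilde p}$, as required.

The condition of [2] must cover the attack that attaches $\rho$ nodes to $v$. It therefore requires $\gamma/2>1-(1-qs)^\rho\ge\eta$.

AGNNCert certifies one budget that covers both injections and edge deletions. To cover $\rho$ injected nodes, this budget must be at least $\rho$. It then also covers the deletion of all edges at $v$. ∎

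### 4.2 Anchored Smoothing

Our scheme rests on the following invariance.

**Lemma 1.** *Let $\mathcal A\subseteq V$.*

*(i) If $G'\in B^+_{\rho,\tau}(G)$, then $K_{G'}(\mathcal A)=K_G(\mathcal A)$.*

*(ii) Repeatedly deleting non-anchors of current degree at most $\tau$, in any order, ends at $K_G(\mathcal A)$.*

*Proof.* (i) Suppose a stable set of $G'$ contains injected nodes. The last of them to arrive is a non-anchor with at most $\tau$ neighbors in the set, a contradiction. So $G$ and $G'$ have the same stable sets.

(ii) No node of $K_G(\mathcal A)$ can be the first of that set to be deleted, and the final set is stable. ∎

A *seed* is a random pair $(S,M)$, drawn independently of the graph. Here $S$ is a set of marked identifiers and $M$ is a set of marked pairs. The anchor set $\mathcal A$ consists of $v$, the nodes in $S\cap V$, and the endpoints of the edges in $M\cap E$.

The *plain sample* $\phi(G)$ has nodes $\mathcal A$, with their features, and edges $M\cap E$. The **anchored sample** is
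$$\psi(G)=\big(\phi(G),\ G[K_G(\mathcal A)]\big). \tag{3}$$
We call its second entry the *core*. We use three seeds.

- **Bi-smoothing seed.** Here $S=\emptyset$. A pair is marked if it survives edge deletion and both its ends survive node deletion. Then $\phi(G)$ is the sample of [1] without its isolated nodes other than $v$, which [1] assumes to be irrelevant.
- **Independent seed.** Each identifier is unmarked with probability $a$, and each pair is unmarked with probability $b$, all independently.
- **Hash seed.** Here $M=\emptyset$, and $S$ is a uniformly chosen class of a fixed partition of the identifiers into $T$ classes, as in [3], [9].

A base classifier may ignore the core. Bi-smoothing is therefore a special case of anchored smoothing.

### 4.3 Condition for Certified Robustness under Anchored Smoothing

**Theorem 1.** *Let $f$ be any base classifier and let $g$ be its smoothed classifier under (3). Then $g_v(G')=g_v(G)$ for all $G'\in B^+_{\rho,\tau}(G)$ if $\mu_{\rho,\tau}>0$, where*
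$$\mu_{\rho,\tau}=\begin{cases}(ab^\tau)^\rho(\gamma+1)-1&\text{for the independent seed},\\[2pt] \max\{\hat p(\gamma+1)-1,\ \gamma-2(1-\tilde p)\}&\text{for the bi-smoothing seed},\\[2pt] \gamma-2\rho/T&\text{for the hash seed},\end{cases}$$
*and $\hat p=(p_n+qp_e^\tau)^\rho$. For the independent seed, with $|V|\ge\tau$ and exact class probabilities, $\mu_{\rho,\tau}$ equals the worst-case margin $p'_A-p'_B$.*

*Proof.* (Sketch) Use one seed on both graphs. If no injected node is an anchor, Lemma 1 makes the two anchored samples identical. We bound the probability of this event and account for its dependence on the clean sample. See Appendix A. ∎

**Corollary 1.** *(i) For the independent seed with $b=1$ and $a=p_n+q(1-qs)^\tau$, condition (1) is valid as written. Each edge at $v$ is kept at least as often as under bi-smoothing.*

*(ii) For the bi-smoothing seed, if (1) holds at radius $\rho$, then Theorem 1 certifies radius $\lfloor\rho/2\rfloor$. The factor $1/2$ is best possible.*

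*Proof.* In (i), $a^\rho=\tilde p$, and an edge at $v$ is kept with probability at least $1-a\ge q^2s$. Part (ii) follows from (2) and Proposition 1. ∎

### 4.4 Optimality of the Anchored Sample

We first ask what can be added to the plain sample at no cost. For a randomization $\chi$, the exact black-box certificate for a pair of graphs is the Neyman–Pearson function
$$L^\chi_{G,G'}(p)=\inf\big\{\mathbb E\,\xi(\chi(G')):\ 0\le\xi\le1,\ \mathbb E\,\xi(\chi(G))=p\big\}.$$
A *refinement* of $\phi$ outputs $Z=\phi(G)$ together with side information $Y$ drawn from an arbitrary law $\mathcal R(G,Z)$. Only values $Z$ of positive probability are considered. The refinement is *lossless* if $L^\chi_{G,G'}=L^\phi_{G,G'}$ for all $G$ and all $G'\in B_{1,\tau}(G)$.

**Theorem 2.** *For any seed distribution, a refinement is lossless if and only if $\mathcal R(G,Z)$ depends only on $Z$ and $G[K_G(V(Z))]$. In that case $L^\chi_{G,G'}=L^\phi_{G,G'}$ for every $\rho$ and every $G'\in B^+_{\rho,\tau}(G)$.*

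Thus $\psi$ is lossless, and every lossless refinement can be simulated from $\psi$.

*Proof.* (Sketch) If deleting a low-degree non-anchor changes the law of $Y$, a worst-case classifier can exploit the change. Otherwise we may delete such nodes until only the core remains. See Appendix A. ∎

Next we compare with samplers that need not refine $\phi$. A randomized map $\chi$ from graphs to their subgraphs has *overlap $a$* if
$$\mathbb P(\chi(G')=Z)\ge a\,\mathbb P(\chi(G)=Z)\quad\text{for all }Z,\ G\text{ and }G'\in B_{1,\tau}(G). \tag{4}$$
This is the likelihood-ratio property on which the argument of [1] relies. Let $\psi_a$ be the core under the independent seed with $b=1$. It has overlap $a$ by Lemma 1.

Call $F\subseteq V\setminus\{v\}$ *peelable* if $G\in B^+_{|F|,\tau}(G-F)$, that is, if $F$ could have been injected. For $u\notin K_G(\{v\})$, define:

- the *peeling number* $\pi(u)$, the least size of a peelable set containing $u$;
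- the *support number* $\sigma(u)$, the number of nodes $x$ with $u\in K_G(\{v,x\})$.

Both are finite and at least $1$. For $u\in K_G(\{v\})$, set $\sigma(u)=\pi(u)=\infty$.

Call $G$ a *growth graph* if its nodes can be ordered with an initial segment $V_0$ such that:

- each node of $V_0\setminus\{v\}$ has more than $\tau$ neighbors in $V_0$;
- each later node has at least $\tau$ earlier neighbors, called its *parents*.

Examples are preferential and uniform attachment graphs grown from a $(\tau+2)$-clique with at least $\tau$ distinct links per newcomer. For $\tau=1$, every connected graph is an example, with $V_0=\{v\}$.

**Theorem 3.** *Let $0<a<1$, and let $\chi$ be any sampler with overlap $a$.*

*(i) If $\chi$ keeps at least as many nodes in expectation as $\psi_a$ on every graph, then their node sets have the same law on every graph.*

*(ii) On every graph,*
$$\mathbb P(u\in\chi(G))\le1-a^{\pi(u)},\qquad \mathbb P(u\in\psi_a(G))\ge1-a^{\sigma(u)}.$$
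*On growth graphs $\sigma=\pi$, so $\psi_a$ is optimal at all nodes simultaneously.*

*(iii) If $\tau\ge2$, then for every $R$ there are a graph $G$ and a node $u$ with $\pi(u)>R$ and $\mathbb P(u\in\chi(G))\le42(1-a)$.*

Our sampler keeps every node with probability at least $1-a$. By (iii), no guarantee in terms of $\pi$ alone can improve this by more than a constant factor.

*Proof.* (Sketch) Parts (i) and (ii) follow by applying (4) along peeling sequences. For (iii), we peel along a random walk in an expander. Such a walk rarely avoids a large sample. See Appendix A. ∎

### 4.5 Certified Radius

**Theorem 4.** *Let $U\subseteq V$ be nonempty, and suppose $f_v=y_A$ on every sample $\psi(G)$ whose core contains $U$.*

*(i) The independent seed with $a=b^\tau=(3/4)^{1/(2\rho)}$ certifies $y_A$ at radius $\rho\ge1$ if*
$$\sigma(u)+d(u)/\tau\ \ge\ 8\rho\ln(3|U|)\qquad\text{for all }u\in U.$$
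*If $U\subseteq K_G(\{v\})$, then $a=b=1$ certifies $y_A$ at every radius.*

*(ii) Suppose $\pi(u)\le\rho$. Change the features of $u$ arbitrarily. After renaming at most $\rho$ nodes, the resulting graph $\hat G$ satisfies $B^+_{\rho,\tau}(G)\cap B^+_{\rho,\tau}(\hat G)\ne\emptyset$. Hence no defense certifies different labels on $G$ and $\hat G$ at radius $\rho$.*

*Proof.* (i) A node $u$ is lost only if its $\sigma(u)$ supporting nodes and its $d(u)$ edges are all unmarked. This has probability at most
$$a^{\sigma(u)}b^{d(u)}\le(3/4)^{4\ln(3|U|)}<\frac1{3|U|}.$$
So $p_A>2/3$, and with exact probabilities $\gamma+1>4/3$. Since $(ab^\tau)^\rho=3/4$, Theorem 1 applies. In the second case $\mu_{\rho,\tau}=1$ for every $\rho$.

(ii) Take a peelable set $F\ni u$ with $|F|\le\rho$, and give its nodes fresh names in $\hat G$. In the union of $G$ and $\hat G$, no edge joins the two copies of $F$. Each copy is therefore peelable, and the union lies in both perturbation sets. ∎

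For a GNN run on the core, let $U$ contain all nodes that affect its output at $v$, including through degree normalization. Then $y_A$ is the undefended prediction. Suppose that $G$ is a growth graph and that changing the features of any one node of $U$ can change the label. Then the radius in (i) is optimal among all defenses, up to rounding and the factor $8\ln(3|U|)$.

## 5. Implementation in Practice

**Algorithm 1 (certification with Monte Carlo sampling).**

1. Draw $N$ independent seeds.
2. For each seed, compute the core by Lemma 1(ii). With a queue, this takes $O(|V|+|E|)$ time.
3. Evaluate the base classifier on each sample. For poisoning, first train it on that sample.
4. Compute simultaneous Clopper–Pearson bounds $\underline{p_A}$ and $\overline{p_B}$, as in [1], [6].
5. Return $y_A$ if $\mu_{\rho,\tau}>0$, and abstain otherwise.

For the hash seed, enumerating the $T$ classes gives a deterministic certificate. To share one trained model among all queries, we can stop forcing $v$ to be an anchor and pass its features separately. The proof of Theorem 1 is unchanged.

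## 6. Evaluation

Our evaluation is analytical.

### 6.1 Sparse Random Graphs

Write $\mathrm{Po}(\nu)$ for a Poisson variable with mean $\nu$, and set $\lambda_\tau=\min_{\nu>0}\nu/\mathbb P(\mathrm{Po}(\nu)\ge\tau)$.

**Theorem 5.** *Fix $h\ge1$ and let $\tau\ge2$. Let $G\sim G(n,\lambda/n)$, and let $U$ be the $h$-hop neighborhood of $v$.*

*(i) For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $\lambda$ and all $\tau\le(1-\varepsilon)\lambda$,*
$$\limsup_{n\to\infty}\mathbb P\big(U\not\subseteq K_G(\{v\})\big)\le e^{-c\lambda}.$$

*(ii) For every $\lambda\ne\lambda_\tau$, with $\chi$ ranging over the samplers of overlap $a$,*
$$\lim_{a\to1}\ \limsup_{n\to\infty}\ \sup_\chi\ \mathbb P\big(\chi(G)\text{ contains a node of }U\setminus K_G(\{v\})\big)=0.$$

By (i) and Theorem 4, a GNN of bounded depth keeps its prediction, with infinite radius, at all but an exponentially small fraction of the nodes. A certificate of the form (1) needs $a^\rho>1/2$, so large radii force $a\to1$. Part (ii) then says that no sampler keeps anything near $v$ that ours misses, except with vanishing probability.

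*Proof.* (Sketch) We compare peeling on the local branching process with the known size of the core. Anchoring $v$ is simulated by joining it to $\tau+1$ random core nodes. See Appendix A. ∎

### 6.2 Comparison of Radii

The *band graph* on $\{1,\dots,n\}$ starts from a $(\tau+2)$-clique and joins each later node to its $\tau$ predecessors. Its degrees are at most $2\tau+1$. The proof of Theorem 3(ii) gives $\sigma(j)\ge n-j+1$. The same proof shows that in every growth graph the parents of $v$ lie in $K_G(\{v\})$.

The table gives certified radii for predictions that use $U$ and change when the edges at $v$ are removed. The parameters $h$ and $\tau$ are fixed.

| Clean graph | $U$ | Earlier certificates (Proposition 2) | Anchored smoothing |
|---|---|---|---|
| Any graph | $v$ and a neighbor of degree $D$ | $<2d(v)$ | $\ge\lfloor D/(15\tau)\rfloor$ |
| Band graph, $\tau+2\le v\le n/2$ | $h$-hop neighborhood | $<4\tau+2$ | $\Omega(n)$ |
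| Growth graph | $v$ and its parents | $<2d(v)$ | $\infty$ |
| $G(n,\lambda/n)$ as in Theorem 5(i) | $h$-hop neighborhood | $<2d(v)$ | $\infty$, with probability $\ge1-e^{-c\lambda}-o(1)$ |

Random anchors are essential in the second row, because the later neighbors of $v$ lie outside $K_G(\{v\})$.

## 7. Related Work

Randomized smoothing [6] was adapted to sparse graphs in [7] and to injection in [1], the closest work to ours. Bounds of the form "margin minus twice the interference probability" appear in [2], [8]. The term $\gamma-2(1-\tilde p)$ in Theorem 1 uses that idea.

Partition-based voting [9] underlies AGNNCert [3] and its poisoning counterpart [4]. Our hash condition matches the node-centric condition of [3] up to tie-breaking, but each vote sees the whole anchored core. Gosch et al. [11] observed that heavy edge partitioning reduces a GNN to a feature-only model. They and AuditVotes [10] respond with synthetic edges, for modification attacks. Anchoring restores genuine edges.

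Anchored cores were introduced to model user engagement [5]. We know of no earlier use of them in certification. Theorem 2 applies the idea of sufficiency from the comparison of experiments [12]. Condition (4) resembles one-sided differential privacy [13]. Our proofs also use the expander-walk estimate of [16] and the branching-process view of peeling [19].

## 8. Limitations and Future Work

The budget $\tau$ must be chosen in advance, and we certify nothing against nodes that bring more edges. In contrast, [3] also covers unbounded injected degrees and changes to existing nodes. If all clean degrees are at most $\tau$, anchoring only restores the edges among the anchors.

The upper bounds in Theorems 3 and 5 concern samplers whose overlap is uniform over all graphs. The bound for all defenses in Theorem 4(ii) uses $B^+_{\rho,\tau}$. Against $B_{\rho,\tau}$, architecture-specific certificates can do better. For example, a degree filter protects a GNN whose whole receptive field has degree above $\tau$.

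Proposition 2 does not cover the collective count of [2] or the abstaining variant in [1]. We report no experiments, so the gain on benchmark graphs remains to be measured.

## 9. Conclusion

Anchored smoothing uses the attacker's edge budget to recover the part of the graph that can safely be added to a sample. This part is the largest possible one at the same certificate. It permits certified radii far beyond the degree of the query node.

## References

[1] Y. Lai, Y. Zhu, B. Pan, K. Zhou. Node-aware bi-smoothing: Certified robustness against graph injection attacks. IEEE S&P, 2024. We refer to the text of arXiv:2312.03979.

[2] Y. Lai, B. Pan, K. Chen, Y. Yuan, K. Zhou. Collective certified robustness against graph injection attacks. ICML, 2024.

[3] J. Li, B. Wang. AGNNCert: Defending graph neural networks against arbitrary perturbations with deterministic certification. USENIX Security, 2025.

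[4] J. Li, M. Pang, Y. Dong, B. Wang. Deterministic certification of graph neural networks against graph poisoning attacks with arbitrary perturbations. CVPR, 2025.

[5] K. Bhawalkar, J. Kleinberg, K. Lewi, T. Roughgarden, A. Sharma. Preventing unraveling in social networks: The anchored $k$-core problem. SIAM J. Discrete Math., 2015.

[6] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[7] A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data. ICML, 2020.

[8] Y. Scholten, J. Schuchardt, S. Geisler, A. Bojchevski, S. Günnemann. Randomized message-interception smoothing. NeurIPS, 2022.

[9] A. Levine, S. Feizi. Deep partition aggregation. ICLR, 2021.

[10] Y. Lai et al. AuditVotes: Elevating provable defense for GNNs with efficient augmentation and conditional smoothing. ACM CCS, 2026.

[11] L. Gosch, X. Chen, Y. Scholten, S. Günnemann. Certifying graph neural networks against label and structure poisoning. ICML, 2026.

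[12] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

[13] I. Kotsogiannis, S. Doudalis, S. Haney, A. Machanavajjhala, S. Mehrotra. One-sided differential privacy. ICDE, 2020.

[14] T. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

[15] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc., 2008.

[16] M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. STOC, 1987.

[17] B. Pittel, J. Spencer, N. Wormald. Sudden emergence of a giant $k$-core in a random graph. J. Combin. Theory Ser. B, 1996.

[18] S. Janson, M. Luczak. A simple solution to the $k$-core problem. Random Structures Algorithms, 2007.

[19] M. Molloy. Cores in random hypergraphs and Boolean formulas. Random Structures Algorithms, 2005.

## Appendix A. Theoretical Proofs

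### Theorem 1 (certifying condition)

*Proof.* Use the same seed and classifier randomness on $G$ and $G'$. Let $I$ be the event that no injected node is an anchor. On $I$, no injected node or inserted edge is marked, so the anchor sets and plain samples agree. Lemma 1(i) then gives $\psi(G')=\psi(G)$.

Fix $y\ne y_A$ and put $\xi=1+\mathbf 1[f_v=y_A]-\mathbf 1[f_v=y]\in[0,2]$. Then $\mathbb E\,\xi(\psi(G))\ge\gamma+1$. The attacked margin of $y_A$ over $y$ is
$$m'=\mathbb E\,\xi(\psi(G'))-1\ \ge\ \mathbb E[\mathbf 1_I\,\xi(\psi(G))]-1.$$
For any event $J\subseteq I$ that is independent of the clean vote, this gives
$$m'\ge\gamma-2(1-\mathbb P(I))\qquad\text{and}\qquad m'\ge\mathbb P(J)(\gamma+1)-1. \tag{5}$$
Let $E_i$ be the set of edges brought by the $i$th injected node. These sets partition the inserted edges, and $|E_i|\le\tau$.

*Independent seed.* The event $I$ depends only on the marks of injected nodes and inserted edges. We can take $J=I$, and $\mathbb P(I)\ge(ab^\tau)^\rho$.

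*Bi-smoothing seed.* Here $I=\bigcap_i\{E_i\cap M=\emptyset\}$. The $i$th event has probability $p_n+q(1-qs)^{|E_i|}$ and is decreasing in the independent survival bits. Harris's inequality [14] states that decreasing events of independent bits are positively correlated. Hence $\mathbb P(I)\ge\tilde p$.

Let $J_i$ be the event that node deletion removes the $i$th injected node or edge deletion removes all of $E_i$. These events use disjoint sets of bits, none of which affects $\psi(G)$. So $J=\bigcap_iJ_i$ is admissible in (5), and $\mathbb P(J)\ge\hat p$.

*Hash seed.* At most $\rho$ classes contain an injected node, so $\mathbb P(I)\ge1-\rho/T$.

In each case (5) gives $m'\ge\mu_{\rho,\tau}$.

For exactness, inject $\rho$ nodes with exactly $\tau$ edges to $V$ each. Redefine $f_v=y_B$ on all samples containing an injected node. This leaves the clean probabilities unchanged and makes $p'_A-p'_B=(ab^\tau)^\rho(\gamma+1)-1$. ∎

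### Theorem 2 (lossless refinements)

*Proof.* Let $P$ and $Q$ be the laws of $\phi(G)$ and $\phi(G')$.

*Sufficiency.* Always $L^\chi\le L^\phi$, since a test can ignore $Y$. Let $G'\in B^+_{\rho,\tau}(G)$. If $P(Z)>0$ and $Q(Z)>0$, then $V(Z)\subseteq V$, and Lemma 1(i) gives $\mathcal R(G,Z)=\mathcal R(G',Z)$. So one conditional law of $Y$ given $Z$ serves both graphs. Averaging a test $\xi(Z,Y)$ over this law yields a test of $Z$ with the same two expectations. Hence $L^\phi\le L^\chi$.

*Necessity.* Take any graph $G'$ and any $Z$ with $Q(Z)>0$. Let $u\notin V(Z)$ have degree at most $\tau$ in $G'$, and set $G=G'-u$. Every seed that produces $Z$ on $G'$ also produces it on $G$, so $P(Z)>0$. Put $c=Q(Z)/P(Z)$. Losslessness gives
$$\inf_\xi\big[\mathbb E\,\xi(\chi(G'))-c\,\mathbb E\,\xi(\chi(G))\big]=\inf_p\big[L^\phi_{G,G'}(p)-cp\big]=\sum_z\min\{0,\,Q(z)-cP(z)\}. \tag{6}$$

Suppose $\mathcal R(G',Z)\ne\mathcal R(G,Z)$. Choose an event $\mathcal E$ that is less likely under $\mathcal R(G',Z)$ than under $\mathcal R(G,Z)$. Define $\xi(z,y)=\mathbf 1[Q(z)<cP(z)]$ for $z\ne Z$, and $\xi(Z,y)=\mathbf 1[y\in\mathcal E]$. This test attains every summand of (6) with $z\ne Z$. At $z=Z$ the summand is $0$, but the test contributes a negative amount. This is a contradiction.

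Thus $\mathcal R(G',Z)=\mathcal R(G'-u,Z)$. Iterating and using Lemma 1(ii), we obtain
$$\mathcal R(G',Z)=\mathcal R\big(G'[K_{G'}(V(Z))],Z\big).\qquad∎$$

### Theorem 3 (comparison with all samplers)

*Proof.* Iterating (4) shows that, for every peelable $F$ and every set $\mathcal E$ of outputs,
$$\mathbb P(\chi(G)\in\mathcal E)\ge a^{|F|}\,\mathbb P(\chi(G-F)\in\mathcal E). \tag{7}$$

**(i)** Identify outputs with their node sets and use induction on $|V|$. Let $W\ne V$ be a possible output of $\psi_a(G)$. By Lemma 1(ii), some $u\notin W$ has $d(u)\le\tau$. The output is $W$ only if $u$ is unmarked, and in that case $\psi_a(G)=\psi_a(G-u)$. By induction and (4),
$$\mathbb P(\psi_a(G)=W)=a\,\mathbb P(\psi_a(G-u)=W)=a\,\mathbb P(\chi(G-u)=W)\le\mathbb P(\chi(G)=W).$$
For all other $W\ne V$ this inequality is trivial, which also covers the base case. If it were strict for some $W\ne V$, then $\chi$ would delete more nodes in expectation than $\psi_a$. So the two laws agree.

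**(ii)** For the upper bound, apply (7) to a smallest peelable set containing $u$ and to the outputs that omit $u$. For the lower bound, marking any of the $\sigma(u)$ supporting nodes keeps $u$, by monotonicity. Both bounds are immediate if $u\in K_G(\{v\})$. Applying both to $\psi_a$ shows $\sigma\le\pi$.

Now let $G$ be a growth graph. For $x\notin V_0$, let $W_x$ consist of $V_0$, $v$, $x$ and all ancestors of $x$. Each ancestor outside $V_0$ has at least $\tau$ parents and one child in $W_x$. So $W_x$ is $\{v,x\}$-stable. Taking $x=v$ shows that the ancestors of $v$ lie in $K_G(\{v\})$.

Let $u\notin K_G(\{v\})$, so that $u\notin V_0$. Let $F$ consist of $u$ and its descendants. Every $x\in F$ has $u\in W_x$, and therefore $\sigma(u)\ge|F|$.

For such $x$, the set $W_x$ cannot be $\{v\}$-stable. Hence $x\ne v$, and $x$ has exactly $\tau$ parents. Deleting $F$ from its last node to its first shows that $F$ is peelable. Thus $\pi(u)\le|F|\le\sigma(u)$.

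**(iii)** Put $\kappa=1-a$. By Friedman's theorem [15], for every $\epsilon>0$ there are arbitrarily large $(\tau+1)$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt\tau+\epsilon$. Since $2\sqrt\tau/(\tau+1)<0.95$, we can choose such a graph $H$, on $n$ nodes, whose random-walk matrix has the form
$$P=0.05\,J+0.95\,C,\qquad\|C\|\le1,$$
where all entries of $J$ equal $1/n$.

Fix a node $z$ of $H$. Let $G_0$ be $H-z$ together with an isolated query node $v$. Run an $r$-step random walk in $H$ from $z$, and let $F$ be the set of visited nodes other than $z$. This set is peelable in $G_0$ in order of first visit, because each node has by then lost a neighbor.

Let $W\subseteq V(H)\setminus\{z\}$ have at least $40\kappa n$ nodes, and let $\Pi$ be the coordinate projection onto its complement. Then
$$\|\Pi P\Pi\|\le0.05(1-40\kappa)+0.95=1-2\kappa\le a^2.$$
Consequently,
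$$\mathbb P(F\cap W=\emptyset)=\mathbf 1^\top(\Pi P\Pi)^re_z\le\sqrt n\,a^{2r}.$$

Call an output *large* if it contains at least $40\kappa n$ nodes of $H$. Apply (7) to the large outputs that avoid $F$, and average over $F$:
$$a^r\,\mathbb E_F\,\mathbb P\big(\chi(G_0-F)\text{ is large}\big)\le\sqrt n\,a^{2r}.$$
Choose $r=O_a(\log n)$ with $\sqrt n\,a^r\le\kappa$. Then for some $F$, the output on $G=G_0-F$ is large with probability at most $\kappa$. It therefore contains at most $41\kappa n$ nodes of $H$ in expectation.

All but $o(n)$ nodes have distance more than $R$ from $F\cup\{z\}$ in $H$. For large $n$, one such node $u$ is kept with probability at most $42\kappa$.

In any peeling of $G$, a node of degree $\tau+1$ is deleted only after one of its neighbors. So a peelable set containing $u$ contains a path from $u$ to a neighbor of $F\cup\{z\}$. Hence $\pi(u)>R$. ∎

### Theorem 5 (sparse random graphs)

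*Proof.* Write $K=K_G(\emptyset)$ and $K^v=K_G(\{v\})\supseteq K$. We use two known facts.

- Neighborhoods of fixed radius in $G$ converge in law to those of the $\mathrm{Po}(\lambda)$ branching process.
- If $\lambda>\lambda_\tau$, then $|K|/n\to\beta:=\mathbb P(\mathrm{Po}(\nu)>\tau)$ in probability, where $\nu$ is the largest solution of $\nu/\mathbb P(\mathrm{Po}(\nu)\ge\tau)=\lambda$ ([17]; see [18, Theorem 1.1]).

The size of $U$ is dominated by that of generations $0,\dots,h$ of a $\mathrm{Bin}(n,\lambda/n)$ branching process. Generation $j$ has second moment at most $(1+\lambda)^{2j}$. Let $Y=Y(G)$ be any node set defined without reference to node names. Symmetry and Cauchy–Schwarz give
$$\mathbb P(U\cap Y\ne\emptyset)\le\mathbb E|U\cap Y|=\mathbb E\big[\mathbf 1_{v\in Y}\,|U|\big]\le(h+1)(1+\lambda)^h\sqrt{\mathbb P(v\in Y)}. \tag{8}$$

**(i)** Put $\nu_0=(1-\varepsilon/2)\lambda$. The Chernoff bound gives $\mathbb P(\mathrm{Po}(\nu_0)\le\tau)\le e^{-c_1\lambda}$ with $c_1=c_1(\varepsilon)>0$. For large $\lambda$ we therefore have $\nu_0/\mathbb P(\mathrm{Po}(\nu_0)\ge\tau)<\lambda$. So $\lambda>\lambda_\tau$, and $\nu\ge\nu_0$ by continuity. It follows that $1-\beta\le e^{-c_1\lambda}$. Now apply (8) to $Y=V\setminus K$.

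**(ii)** *Step 1: reduction to boundedly many rounds.* In each round, delete all nodes of current degree at most $\tau$. Let $W_t$ be the set of survivors after $t$ rounds. Let $W_t^v\supseteq W_t$ be the set of survivors when $v$ is never deleted. We claim that
$$\epsilon_t:=\limsup_{n\to\infty}\mathbb P\big(U\cap(W_t^v\setminus K^v)\ne\emptyset\big)\longrightarrow0\qquad(t\to\infty). \tag{9}$$

To see that (9) suffices, take $u\in U\setminus W_t^v$. For each $j\le t$, collect the nodes within distance $t-j$ of $u$ that are deleted in round $j$ of the process protecting $v$. This set contains $u$, and with each member it contains all neighbors deleted in earlier rounds. It is therefore peelable. So $\pi(u)\le N_t$, where $N_t\ge|U|$ is the size of the $(h+t)$-hop neighborhood of $v$.

By Theorem 3(ii), for every $R$ the limit superior in the statement is at most
$$\epsilon_t+\sup_n\mathbb E N_t/R+R(1-a^R).$$
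Let $a\to1$, then $R\to\infty$, and then $t\to\infty$.

*Step 2: the branching process.* Call every node $0$-good, and call a node $(j+1)$-good if at least $\tau$ of its children are $j$-good. The probability $x_j$ of being $j$-good satisfies
$$x_0=1,\qquad x_{j+1}=\mathbb P(\mathrm{Po}(\lambda x_j)\ge\tau).$$
This sequence decreases to a fixed point $x$. By induction on $j$, a non-root node of the tree that survives $j$ rounds is $j$-good. Survival for $j$ rounds depends only on a neighborhood of bounded radius.

If $\lambda<\lambda_\tau$, then $x=0$. In this case $\epsilon_t\le x_t\sum_{j=1}^h\lambda^j\to0$, which proves (9).

Suppose now that $\lambda>\lambda_\tau$. Then $\lambda x\le\nu$. Since $K\subseteq W_t$,
$$\limsup_{n\to\infty}\mathbb P(v\in W_t\setminus K)\le\mathbb P(\mathrm{Po}(\lambda x_{t-1})>\tau)-\beta,$$
so the left side tends to $0$ as $t\to\infty$. Let $\mathcal E_t$ be the set of graphs in which $W_t\setminus K$ has a node within distance $h$ of $v$. By (8), $\limsup_n\mathbb P(G\in\mathcal E_t)\to0$.

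*Step 3: anchoring the query.* Choose a uniform $(\tau+1)$-subset $\Gamma$ of $V\setminus\{v\}$, independently of $G$. Form $G^+$ by joining $v$ to $\Gamma$. Let $\mathcal D$ be the event that none of these edges was already present. If $v$ has degree $d$ in a graph $H$, then for large $n$,
$$\mathbb P(G^+=H,\ \mathcal D)=\frac{\binom d{\tau+1}}{\binom{n-1}{\tau+1}}\Big(\frac{n-\lambda}{\lambda}\Big)^{\tau+1}\mathbb P(G=H)\le2\Big(\frac d\lambda\Big)^{\tau+1}\mathbb P(G=H).$$
Every moment of $d(v)$ is bounded in $n$. By Cauchy–Schwarz,
$$\mathbb P(G^+\in\mathcal E_t,\ \mathcal D)\le C_{\lambda,\tau}\sqrt{\mathbb P(G\in\mathcal E_t)}.$$

Given $G$, the event $\mathcal D\cap\{\Gamma\subseteq K\}$ has conditional probability tending to $\beta^{\tau+1}>0$ in probability. On this event, compare ordinary peeling of $G^+$ with peeling of $G$ that protects $v$. The set $K\cup\{v\}$ survives both, and every other node has the same neighbors in both graphs. So the two processes agree in every round. The event in (9) then implies $G^+\in\mathcal E_t$. Therefore
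$$\beta^{\tau+1}\epsilon_t\le C_{\lambda,\tau}\,\limsup_{n\to\infty}\sqrt{\mathbb P(G\in\mathcal E_t)}\longrightarrow0,$$
which proves (9). ∎
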